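# A Cube-Root Law for Variable Selection in Normal Regression Models with Nonignorable Probit Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study variable selection in a normal linear model with $p$ normal covariates, when every variable may be nonignorably missing. The missingness indicators follow a multivariate probit model in which each indicator may depend on all variables, including its own. No instrument, sparse mechanism or complete case is required. We assume that variances are bounded, that the missing rates of incomplete variables stay away from 0 and 1, and that latent correlations stay away from $\pm1$. We also assume that the coefficient vector and the rows of the inverse covariate covariance have bounded $\ell_1$ norms, and that $n\ge C\log^2p$. We show that the smallest coefficient that can be selected uniformly over these mechanisms has order $(\log p/n)^{1/3}$. A polynomial-time procedure based on bivariate normal integrals attains this threshold. It adapts optimally to the strength of the mechanism, and recovers the rate $(\log p/n)^{1/2}$ when each indicator is appreciably related to some variable. For a probit response whose latent variable may drive the missingness, the exponent of $n$ for sign recovery falls to $1/6$. The upper bounds rest on a sum-of-squares identity for the third cumulants of a truncated bivariate normal distribution.

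*Key words and phrases:* Minimax rate, nonignorable missing data, selection model, singular information, variable selection.

## 1. Introduction

Penalized methods such as SCAD (Fan and Li (2001)) and the adaptive LASSO (Zou (2006)) are standard tools for choosing covariates. With $n$ complete observations on $p$ covariates, the smallest coefficient that can be selected has order $(\log p/n)^{1/2}$ (Wainwright (2009)). Rates of the same order are available when a fixed fraction of the covariates is missing completely at random (MCAR) (Loh and Wainwright (2012)).

Garcia, Ibrahim and Zhu (2010) brought penalized selection to covariates that are missing at random (MAR) or not missing at random (NMAR). They model the response, the covariates and the mechanism jointly, and they prove oracle properties for fixed $p$ under regularity conditions. They also point to two obstacles. The observed-data likelihood involves high-dimensional integrals, and some specifications of the nuisance models can compromise the identification of the regression coefficients. Their procedure does not select variables in the mechanism, so the analyst must decide what missingness may depend on. We ask what can be selected when it may depend on everything.

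Existing methods for NMAR data usually restrict this dependence. They use an instrument or shadow variable (Wang, Shao and Kim (2014), Miao and Tchetgen Tchetgen (2018)), or complete cases and a separable mechanism (Zhao, Yang and Ning (2018)). Others use known censoring sets (Bhattacharyya et al. (2025)) or known conditional means of the missing entries (Chandrasekher, El Alaoui and Montanari (2020)). Bücker (2026) studies the cost of a weak shadow variable. At the other extreme, an unrestricted nonignorable component allows only logarithmic rates, even for a normal mean (Ma et al. (2024); see also Verchand et al. (2026)).

The selection model of Heckman (1979) lies between these extremes. With one incomplete variable it is identified without an instrument (Miao, Ding and Geng (2016)). However, its information matrix is singular at MCAR, where the selection parameter converges at rate $n^{-1/6}$ (Lee and Chesher (1986), Rotnitzky et al. (2000); see also Copas and Li (1997)). These results foreshadow our exponents, but they concern one incomplete variable and the neighbourhood of one parameter value. To our knowledge, no uniform rate has been obtained when many variables are incomplete and their indicators are dependent.

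Our aim is to find the selection threshold in the multivariate version of this model, under the boundedness conditions listed in the abstract. Suppose that the latent propensity of each incomplete variable has covariance at least $\tau$, in absolute value, with some variable. We show that the threshold has order

$$
\min\Big\{\Big(\frac{\log p}{n}\Big)^{1/3},\ \frac1\tau\Big(\frac{\log p}{n}\Big)^{1/2}\Big\},
$$

and that one procedure attains it without knowing $\tau$. The hardest mechanisms are therefore those close to MCAR.

Section 2 describes the model and the procedure. Section 3 states the results, and Section 4 gives examples, including the least favourable ones. Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Variable Selection with Nonignorably Missing Data

### 2.1. Model formulation

Let $X=(X_0,\dots,X_p)^T\sim N(\mu,\Sigma)$, where $X_0=y$ is the response and $\mathbf x=(X_1,\dots,X_p)^T$ contains the covariates. The regression coefficients are $\beta=\Sigma_x^{-1}\gamma$, where $\Sigma_x=\operatorname{Cov}(\mathbf x)$ and $\gamma=\operatorname{Cov}(\mathbf x,y)$. The true model is $\mathcal S_T=\{j:\beta_j\ne0\}$, and $s=|\mathcal S_T|$.

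Let $\mathcal M\subset\{0,\dots,p\}$ be the nonempty set of variables subject to missingness. For $j\in\mathcal M$, we observe $X_j$ when $R_j=1$, where

$$
R_j=1(U_j>-a_j),\qquad U_j\sim N(0,1),\qquad (X,U)\text{ jointly normal}. \tag{2.1}
$$

Equivalently, $R_j=1\{a_j+\mathbf b_j^T(X-\mu)+e_j>0\}$, with normal errors $e_j$ that are independent of $X$. The vectors $\mathbf b_j$ may be dense, and the errors may be correlated or absent. We observe $n$ independent incomplete records. All parameters are unknown.

One notation can cover all pairs of variables if each $X_j$ with $j\notin\mathcal M$ is hidden by an independent fair coin. We adopt this convention, which affects only constants. Then (2.1) holds for every $j$, with $a_j=0$ and an independent $U_j$ when $j\notin\mathcal M$.

Define

$$
\delta_{jk}=\operatorname{Cov}(X_j,U_k),\quad \xi_j=\delta_{jj},\quad \rho_{jk}=\operatorname{Cov}(U_j,U_k),\quad \tau=\min_{k\in\mathcal M}\max_{0\le j\le p}|\delta_{jk}| .
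$$

For a known constant $B\ge3$, we use two conditions.

**(C1)** For all $j\ne k$, we have $\Sigma_{jj}\le B$, $|a_j|\le B$ and $|\rho_{jk}|\le1-1/B$.

**(C2)** Every row of $\Sigma_x^{-1}$ has $\ell_1$ norm at most $B$.

### 2.2. Pairwise moment equations

Fix $j\ne k$. Put $\mathbf a=(a_j,a_k)$, $\mathbf d_j=(\xi_j,\delta_{jk})$ and $\mathbf d_k=(\delta_{kj},\xi_k)$. Let $H=\log\Phi$ and $K=\log\Phi_2(\cdot\,;\rho_{jk})$, where $\Phi_2$ is the standard bivariate normal distribution function. We write $K_1,K_2$ for the first partial derivatives of $K$ at $\mathbf a$. The forms $K''[\cdot,\cdot]$ and $K'''[\cdot,\cdot,\cdot]$ are its second and third derivatives there.

Exponential tilting of $X$ shifts the mean of $U$. Hence, as in Tallis (1961), the cumulant generating function of $(X_j,X_k)$ given $R_j=R_k=1$ is

$$
\log Ee^{w_1X_j+w_2X_k}+K(\mathbf a+w_1\mathbf d_j+w_2\mathbf d_k)-K(\mathbf a). \tag{2.2}
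$$

The same formula holds for one variable, with $H$ in place of $K$.

Let $m_j,s_j,c_j$ be the first three cumulants of $X_j$ given $R_j=1$. Given $R_j=R_k=1$, let $m_{j|k}$ be the mean of $X_j$, let $s_{jk}$ be the covariance, and let $c_{uvw}$, $u,v,w\in\{j,k\}$, be the four third cumulants. Then

$$
\begin{aligned}
m_j&=\mu_j+H'(a_j)\xi_j, & m_{j|k}&=\mu_j+K_1\xi_j+K_2\delta_{jk},\\
s_j&=\Sigma_{jj}+H''(a_j)\xi_j^2, & s_{jk}&=\Sigma_{jk}+K''[\mathbf d_j,\mathbf d_k],
\end{aligned}\tag{2.3}
$$

$$
c_j=H'''(a_j)\xi_j^3,\qquad c_k=H'''(a_k)\xi_k^3,\qquad c_{uvw}=K'''[\mathbf d_u,\mathbf d_v,\mathbf d_w]. \tag{2.4}
$$

The indicators determine $a_j$ and $\rho_{jk}$. By (2.3), all other parameters are then determined by one scalar $\xi_j$ per variable. In particular, $\delta_{jk}=\delta_{jk}(\xi_j)$, where

$$
\delta_{jk}(t)=\frac{m_{j|k}-m_j+\{H'(a_j)-K_1\}t}{K_2}.
$$

A trial value $t$ for $\xi_j$ thus gives the vector

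$$
\mathbf d_j(t)=(t,\delta_{jk}(t))=\mathbf d_j+(t-\xi_j)\mathbf v_j,\qquad \mathbf v_j=\Big(1,\frac{H'(a_j)-K_1}{K_2}\Big). \tag{2.5}
$$

Symmetrically, $\mathbf d_k(t)=(\delta_{kj}(t),t)=\mathbf d_k+(t-\xi_k)\mathbf v_k$.

Substitute $t_1,t_2,\mathbf d_j(t_1),\mathbf d_k(t_2)$ for $\xi_j,\xi_k,\mathbf d_j,\mathbf d_k$ in the six equations (2.4). Let $\Psi_{jk}(t_1,t_2)$ be the largest absolute difference between their two sides, so that $\Psi_{jk}(\xi_j,\xi_k)=0$.

### 2.3. Estimation

Latent normal models are often fitted one pair at a time (Muthén (1984)). Here it also matters which pair is used to estimate each $\xi_j$.

1. Estimate $a_j$, and then $\rho_{jk}$, by the values allowed in (C1) that best match the frequencies of $R_j=1$ and of $R_j=R_k=1$. With these and the sample cumulants, form $\hat K$, $\hat\delta_{jk}(\cdot)$ and $\hat\Psi_{jk}$.
2. Put $\tilde\xi_j=\{\hat c_j/H'''(\hat a_j)\}^{1/3}$ for every $j$. For $j\in\mathcal M$, choose the partner $k\ne j$ that maximizes $|\hat\delta_{kj}(\tilde\xi_k)|+|\hat\rho_{jk}\tilde\xi_k|$.
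3. For this partner, minimize $\hat\Psi_{jk}$ over a grid of mesh $n^{-1/2}$ in $[-\sqrt B,\sqrt B]^2$. Let $\hat\xi_j$ be the first coordinate of the minimizer. For $j\notin\mathcal M$, put $\hat\xi_j=0$.
4. Put $\hat\delta_{jj}=\hat\xi_j$ and $\hat\delta_{jk}=\hat\delta_{jk}(\hat\xi_j)$. Solve the sample version of (2.3) for $\hat\mu$ and $\hat\Sigma$, and compute $\hat\tau$ from $\hat\delta$.

Apart from $O(p^2)$ tetrachoric correlations and bivariate normal probabilities, this takes $O(np^2)$ operations.

### 2.4. Variable and penalty selection

Fix $L\ge\log p$, which sets the confidence level, and put $\epsilon=(L/n)^{1/2}$. For a constant $A$, the penalty parameter is

$$
\lambda=A\epsilon/(\hat\tau+\epsilon^{1/3}). \tag{2.6}
$$

We use a form of the matrix uncertainty selector of Rosenbaum and Tsybakov (2010). Let $(\hat\beta,\hat\nu)$ solve the linear program

$$
\text{minimize }\nu\quad\text{subject to}\quad\|b\|_1\le\nu,\quad\|\hat\Sigma_xb-\hat\gamma\|_\infty\le\lambda(1+\nu), \tag{2.7}
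$$

where $\hat\Sigma_x$ and $\hat\gamma$ are blocks of $\hat\Sigma$. The selected model is $\hat{\mathcal S}=\{j:|\hat\beta_j|>2B\lambda(1+\hat\nu)\}$.

## 3. Theoretical Results

Throughout, $p\ge3$. Positive constants $c,C,A_0$ depend only on $B$, except that bounds for (2.7) may also depend on $A$. Put

$$
r=\frac{\epsilon}{\tau+\epsilon^{1/3}}\le\Big(\frac Ln\Big)^{1/3},\qquad r_*=\frac{\epsilon}{(\tau+\epsilon^{1/3})^2}\le\Big(\frac Ln\Big)^{1/6}.
$$

**Theorem 1.** *Assume* (2.1), (C1) *and $n\ge CL^2$. With probability at least $1-e^{-L}$,*

$$
\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|\le Cr,\qquad \max_j|\hat\mu_j-\mu_j|+\max_{j,k}|\hat\delta_{jk}-\delta_{jk}|\le Cr_* .
$$

Theorem 1 assumes no sparsity. The mechanism may have of order $p^2$ free parameters, and the probability of a complete case may be exponentially small in $p$.

**Theorem 2.** *Assume also* (C2) *and $A\ge A_0$. On the event of Theorem* 1:

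(i) $\|\hat\beta-\beta\|_\infty\le Cr(1+\|\beta\|_1)$ *and* $\|\hat\beta-\beta\|_2\le C\sqrt s\,r(1+\|\beta\|_1)$.

(ii) $\hat{\mathcal S}\subset\mathcal S_T$.

(iii) *If $\min_{j\in\mathcal S_T}|\beta_j|>2Cr(1+\|\beta\|_1)$, then $\hat{\mathcal S}=\mathcal S_T$ and the selected coefficients have the correct signs.*

We next show that these rates cannot be improved when $\|\beta\|_1$ is bounded. Let $\mathcal P(\tau_0,s)$ consist of the models (2.1) with a fully observed response that satisfy (C1), (C2), $\tau\ge\tau_0$, $\|\beta\|_1\le1$ and $|\mathcal S_T|\le s$.

**Theorem 3.** *Let $0\le\tau_0\le1/2$, $n\ge\log p$, $\epsilon=(\log p/n)^{1/2}$ and $r_0=\epsilon/(\tau_0+\epsilon^{1/3})$.*

(a) *There are models $P_0,\dots,P_p\in\mathcal P(\tau_0,1)$ with the following properties. Under $P_0$ the data are MAR and $\beta=0$. Under $P_j$, $j\ge1$, we have $\mathcal S_T=\{j\}$ and $\beta_j\ge cr_0$. Every selection rule $\tilde{\mathcal S}$ satisfies*

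$$
P_0(\tilde{\mathcal S}\ne\emptyset)+\max_{j\ge1}P_j(\tilde{\mathcal S}=\emptyset)\ge1-\tfrac12p^{-1/4}.
$$

(b) *If $p\ge256$ and $1\le s\le\min(\sqrt p,1/r_0)$, every estimator $\tilde\beta$ satisfies*

$$
\sup_{P\in\mathcal P(\tau_0,s)}P(\|\tilde\beta-\beta\|_2\ge c\sqrt s\,r_0)\ge1/3 .
$$

With $\tau_0=0$, Theorems 2 and 3 give the cube-root law. Selecting a coefficient of size $b$ takes of order $b^{-3}\log p$ records, compared with $b^{-2}\log p$ for complete data. Below the threshold, one cannot even tell whether any covariate matters. Part (a) also applies to fixed $p$. Thus root-$n$ oracle results of the kind proved by Garcia, Ibrahim and Zhu (2010) cannot hold uniformly over (2.1), whatever the penalty or tuning criterion.

A binary response behaves differently. Suppose that $y=1(U_0>-a_0)$ is always observed, where $U_0$ is standard normal and jointly normal with $\mathbf x,U_1,\dots,U_p$. Then $y$ follows a probit regression whose slope is a positive multiple of $\beta=\Sigma_x^{-1}\operatorname{Cov}(\mathbf x,U_0)$. Missingness may depend on the latent response $U_0$. We apply Section 2.3 with $X_0\equiv0$, $R_0=y$ and $0\notin\mathcal M$, using no coin for this coordinate. In (2.7) we take $\hat\gamma_j=\hat\delta_{j0}$ and $\lambda=A\epsilon/(\hat\tau+\epsilon^{1/3})^2$.

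**Theorem 4.** *In the binary response model:*

(a) *Under* (C1), (C2), *$n\ge CL^2$ and $A\ge A_0$, the conclusions of Theorem* 2 *hold with $r_*$ in place of $r$, with probability at least $1-e^{-L}$.*

(b) *There are two models satisfying* (C1) *and* (C2), *each with one incomplete covariate, $\mathcal S_T=\{1\}$ and $|\beta_1|\ge cn^{-1/6}$, such that every rule gets the sign of $\beta_1$ wrong with probability at least $1/4$ under one of them.*

For a binary response the exponent of $n$ is therefore $1/6$. With $L=\log p$, the two bounds differ by a factor $(\log p)^{1/6}$.

The main difficulty is in Theorem 1. The preliminary estimate $\tilde\xi_j$ can have error $\epsilon^{1/3}$, and this error enters $\Sigma_{jk}$ multiplied by $K''[\mathbf v_j,\mathbf d_k]$. We must show that whenever this multiplier is large, the pair also carries extra information about $\xi_j$. That information is measured by $K'''[\mathbf v_j,\mathbf d_k,\mathbf d_k]$, and the following inequality bounds it from below.

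**Proposition 1.** *Let $|a_1|,|a_2|\le B$ and $|\rho|\le1-1/B$. Let $K=\log\Phi_2(\cdot\,;\rho)$, with derivatives taken at $(a_1,a_2)$, and let $\mathbf v=(1,\{H'(a_1)-K_1\}/K_2)$. For every $\mathbf d\in\mathbb R^2$,*

$$
K'''[\mathbf v,\mathbf d,\mathbf d]\ge c(d_1^2+\rho^2d_2^2),\qquad |K''[\mathbf v,\mathbf d]|\le C(|d_1|+|\rho d_2|).
$$

The first inequality has a simple meaning. Relax the threshold for $U_1$, and adjust the threshold for $U_2$ so that $P(R_2=1\mid R_1=1)$ stays fixed. Then the covariance matrix of $(U_1,U_2)$ given $R_1=R_2=1$ increases in the positive semidefinite order, for either sign of $\rho$.

## 4. Examples

### 4.1. Example 1: common mechanisms

An unknown detection limit corresponds to $U_j=(X_j-\mu_j)/\Sigma_{jj}^{1/2}$, which gives $\tau\ge\min_j\Sigma_{jj}^{1/2}$. Outcome-dependent missingness gives $\tau\ge\min_{j\in\mathcal M}|\operatorname{Cov}(y,U_j)|$. A normal random effect shared by the measurements and the propensities is also of the form (2.1). These mechanisms may be mixed across variables, and the analyst need not know which applies where. When $\tau$ is bounded away from zero, Theorem 2 gives the rate $(\log p/n)^{1/2}$.

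### 4.2. Example 2: a hidden coefficient

Let $y,e_j,e_j'$, $1\le j\le p$, be independent standard normal variables. Fix $|a|\le B$, $0<t\le1$ and $0<\theta\le t/2$. Put $V=1+H''(a)$ and $\sigma^2=1-\theta^2V$. For $\mathcal S\subset\{1,\dots,p\}$, define the model $P_{\mathcal S}$ by $R_j=1(a+ty+e_j>0)$ and

$$
X_j=\begin{cases}e_j',&j\notin\mathcal S,\\ \theta\{e_j-H'(a)-H''(a)ty\}+\sigma e_j',&j\in\mathcal S.\end{cases} \tag{4.1}
$$

Each covariate in $\mathcal S$ has covariance $|H''(a)|\theta t$ with the response. Selection cancels this association to leading order, and the visible discrepancy has order $\theta t^2$. When $\theta$ and $t$ are comparable, a coefficient of order $t^2$ leaves a trace of order $t^3$. This is the source of the cube root.

### 4.3. Example 3: a hidden sign

Let $U_0$ and $U_1$ have correlation $1/2$, and put $y=1(U_0>0)$ and $R_1=1(U_1>0)$. With an independent standard normal $e'$, put

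$$
X_1=\pm\theta Z+e',\qquad Z=(10U_1-2U_0)/9-2\phi(0). \tag{4.2}
$$

Let the other covariates be independent standard normal variables that are always observed. The two signs give opposite associations, $\operatorname{Cov}(X_1,U_0)=\pm\theta/3$. Yet in each response group, the observed values of $X_1$ have the same mean and variance under both signs. A coefficient of order $\theta$ now leaves a trace of order $\theta^3$.

## 5. Discussion

In the normal model with probit missingness, variable selection does not require a decision about what missingness depends on. Under (C1), (C2) and bounded $\|\beta\|_1$, leaving that question open changes the worst-case threshold from a square root to a cube root. The loss in rate occurs only when $\tau$ is small.

The identification comes from normality and the probit form, and we make no claim of robustness to either. The results do not cover the sequential logistic mechanisms of Ibrahim, Lipsitz and Chen (1999), in which earlier indicators enter as regressors. Condition (C1) excludes variables that are always missing together. We have not determined whether the factor $1+\|\beta\|_1$ is needed when $\|\beta\|_1$ grows, or whether $\log p$ is needed in Theorem 4. Finally, our results concern rates. We have not calibrated $A$ or studied efficiency or finite-sample performance.

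## Appendix: Proofs

We use three known facts.

**(F1)** We have $-1<H''<0<H'''$ (Sampford (1953)). A standard normal variable conditioned to exceed $-z$ has mean $H'(z)$ and variance $1+H''(z)$. Since $H''(z)=-H'(z)\{z+H'(z)\}$, all derivatives of $H$ grow at most polynomially.

**(F2)** Let $Y_1,\dots,Y_n$ be independent and centred, with $E\exp(|Y_i|^{2/3})\le2$. Then $P\{|\sum_iY_i|>C(\sqrt{nx}+x^{3/2})\}\le2e^{-x}$ for $x>0$ (Kuchibhotla and Chakrabortty (2022)).

**(F3)** Let $N\sim N(0,1)$ be independent of $Z$ and $Z_0$. Suppose $EZ_0=0$, and that $e^{\theta^2Z^2/2}$ and $e^{\theta^2Z_0^2/2}$ are integrable. Then

$$
\chi^2(\theta Z+N\,\|\,\theta Z_0+N)\le e^{\theta^2EZ_0^2/2}\sum_{m\ge1}\frac{\theta^{2m}(EZ^m-EZ_0^m)^2}{m!}.
$$

This is the moment comparison argument of Wu and Yang (2020). By Jensen's inequality, the second density is at least $e^{-\theta^2EZ_0^2/2}\phi$. The bound then follows from Parseval's identity for Hermite polynomials.

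### A.1. Proof of Proposition 1

The coefficient of $d_2$ in $K''[\mathbf v,\mathbf d]$ is smooth in $(a_1,a_2,\rho)$. It vanishes at $\rho=0$, where $\mathbf v=(1,0)$ and $K''$ is diagonal. This proves the second inequality. We prove the first in four steps.

*Step 1: a transport field.* Put $\bar\rho=(1-\rho^2)^{1/2}$, $\kappa=\rho/\bar\rho$ and $z=z(u)=(a_1+\rho u)/\bar\rho$. Given $U_1>-a_1$, the density of $U_2$ and its score are

$$
q(u)=\phi(u)\Phi(z)/\Phi(a_1),\qquad \ell=q'/q=-u+\kappa H'(z).
$$

Define $\psi(u)=q(u)^{-1}\int_{-\infty}^u\partial q/\partial a_1$. Then

$$
\psi'+\ell\psi=H'(z)/\bar\rho-H'(a_1). \tag{A.1}
$$

By (F1), $\ell'\le-1$. Hence $q(u+x)\le q(u)e^{-x^2/2}$ whenever $x$ points away from the mode. Since $\partial q/\partial a_1$ integrates to zero, $\psi$ grows at most polynomially, and by (A.1) so do its derivatives. The same argument applies to the function $g$ in Step 3. All boundary terms at infinity below therefore vanish.

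Put

$$
\omega=1/\bar\rho-\kappa\psi,\qquad \eta=-\psi',\qquad G=H'''(z)\,\omega .
$$

We claim that $G>0$ and $\eta\ge0$.

By (A.1), $(\omega q)'=-\{u-\rho H'(a_1)\}q/\bar\rho$. So $\omega q$ first increases, then decreases, and tends to zero at both ends. Thus $\omega>0$, and $G>0$ by (F1).

Next fix $u_1$, and consider $F=\{\psi-\psi(u_1)\}q$. By (A.1),

$$
F'/q=\omega(u_1)H'(z)+\psi(u_1)u-H'(a_1),
$$

which is convex in $u$. The function $F$ vanishes at $-\infty$, $u_1$ and $\infty$, so $F'/q$ has a zero on each side of $u_1$. Convexity gives $\psi'(u_1)=F'(u_1)/q(u_1)\le0$, which proves the claim.

Finally, define the operator $\mathcal Ah=-h''-\ell h'-2\ell'h$. Differentiating (A.1) twice and using $\ell''=\kappa^3H'''(z)$ gives

$$
\mathcal A\eta=\kappa^2G. \tag{A.2}
$$

*Step 2: the derivative of a variance.* Put $u_0=-a_2$, and let $\mathbb E$ denote expectation under $q$ conditioned on $(u_0,\infty)$. We have $\int_{u_0}^\infty q=e^{K}/\Phi(a_1)$. Differentiating this identity in $a_1$ and in $a_2$ shows that $\mathbf v=(1,\psi(u_0))$.

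Move $(a_1,a_2)$ with velocity $\mathbf v$, and let $h(u,a_1)$ be smooth, with derivatives of polynomial growth. The derivative of $\int_{u_0}^\infty hq$ is

$$
(h\psi q)(u_0)+\int_{u_0}^\infty\Big\{\frac{\partial h}{\partial a_1}q+h(\psi q)'\Big\}=\int_{u_0}^\infty(\mathcal Dh)q,\qquad \mathcal D=\frac{\partial}{\partial a_1}-\psi\frac{\partial}{\partial u}.
$$

The case $h=1$ shows that the normalizing constant is stationary. Hence the derivative of $\mathbb Eh$ is $\mathbb E\,\mathcal Dh$. Note that $\mathcal Dz=\omega$.

Let $N=(U_1-\rho U_2)/\bar\rho$, $b=(d_1-\rho d_2)/\bar\rho$ and $D=bN+d_2U_2$. Then $\operatorname{Cov}(D,U_i)=d_i$ for $i=1,2$. By (2.2), the variance of $D$ given $U_1>-a_1$ and $U_2>-a_2$ is $\operatorname{Var}D+K''[\mathbf d,\mathbf d]$. Its derivative along $\mathbf v$ is $Q=K'''[\mathbf v,\mathbf d,\mathbf d]$.

Given $U_2=u$, the event $U_1>-a_1$ is $N>-z$. By (F1), the same conditional variance equals

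$$
b^2\,\mathbb E\{1+H''(z)\}+\mathbb Ef^2-(\mathbb Ef)^2,\qquad f=bH'(z)+d_2u.
$$

Therefore

$$
Q=b^2\,\mathbb EG+2\,\mathbb E\{(f-\mathbb Ef)\mathcal Df\}. \tag{A.3}
$$

Here $\mathcal Df=bH''(z)\omega-d_2\psi$. Since $\omega'=\kappa\eta$, we have $(\mathcal Df)'=b\kappa G+\eta f'$.

*Step 3: completing the square.* On $[u_0,\infty)$, let

$$
g(u)=q(u)^{-1}\int_u^\infty(f-\mathbb Ef)q
$$

be the Stein kernel of $f$ (Stein (1986)). Then $g(u_0)=0$, and integration by parts in (A.3) gives

$$
Q=b^2\,\mathbb EG+2b\kappa\,\mathbb E(Gg)+2\,\mathbb E(\eta gf'). \tag{A.4}
$$

Differentiating $g'+\ell g=-(f-\mathbb Ef)$ gives $g''+\ell g'+\ell'g=-f'$. Hence

$$
\mathcal A(g^2)=2gf'-2g'^2 .
$$

The operator $\mathcal Ah=-(qh')'/q-2\ell'h$ is symmetric with respect to $q$, and both $g^2$ and its derivative vanish at $u_0$. So (A.2) yields

$$
\kappa^2\,\mathbb E(Gg^2)=\mathbb E(g^2\mathcal A\eta)=\mathbb E\{\eta\,\mathcal A(g^2)\}=2\,\mathbb E(\eta gf')-2\,\mathbb E(\eta g'^2).
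$$

Substituting in (A.4) gives the identity

$$
K'''[\mathbf v,\mathbf d,\mathbf d]=\mathbb E\{G(b+\kappa g)^2\}+2\,\mathbb E(\eta g'^2). \tag{A.5}
$$

Both terms are nonnegative by Step 1.

*Step 4: uniformity.* Write $g=bg_1+d_2g_2$, where $g_1$ and $g_2$ are the kernels of $H'(z)$ and $u$. Then

$$
b+\kappa g=b(1+\kappa g_1)+(\kappa d_2)g_2 .
$$

At $u_0$ we have $1+\kappa g_1=1$ and $g_2=0$, while $g_2>0$ on $(u_0,\infty)$. The two functions are thus linearly independent on $[u_0,u_0+1]$ for every parameter value, including $\rho=0$. Their Gram matrix on this interval, with weight $Gq$, is positive definite and continuous in $(a_1,a_2,\rho)$. By compactness and (A.5), $Q\ge c(b^2+\kappa^2d_2^2)$. The result follows because $d_1=\bar\rho(b+\kappa d_2)$ and $\rho d_2=\bar\rho\kappa d_2$. ∎

### A.2. A stability lemma

**Lemma 1.** *Assume* (C1), *and suppose that $\Psi_{jk}(\xi_j+h_1,\xi_k+h_2)\le\epsilon$. Then*

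$$
|h_1|\,(h_1^2+\xi_j^2+\delta_{kj}^2+\rho_{jk}^2\xi_k^2)\le C\epsilon .
$$

*Proof.* We have $|t^3-\xi^3|\ge|t-\xi|(t^2+\xi^2)/2$, and $H'''\ge c$ on $[-B,B]$. The first two equations in (2.4) therefore give

$$
|h_1|\xi_j^2+|h_1|^3+|h_2|^3\le C\epsilon. \tag{A.6}
$$

Let $Q_1=K'''[\mathbf v_j,\cdot,\cdot]$ and $Q_2=K'''[\mathbf v_k,\cdot,\cdot]$. Both forms are positive semidefinite by Proposition 1, applied with the coordinates exchanged in the case of $Q_2$.

Introduce the midpoints $\mathbf d=\mathbf d_j+h_1\mathbf v_j/2$ and $\mathbf e=\mathbf d_k+h_2\mathbf v_k/2$. For $w\in\mathbb R^2$, put $\mathbf m=w_1\mathbf d+w_2\mathbf e$ and $\Delta=w_1h_1\mathbf v_j+w_2h_2\mathbf v_k$. The fitted and true third cumulants of $w_1X_j+w_2X_k$ are the values of the cubic form $K'''$ at $\mathbf m+\Delta/2$ and $\mathbf m-\Delta/2$. Their difference is

$$
3K'''[\Delta,\mathbf m,\mathbf m]+\tfrac14K'''[\Delta,\Delta,\Delta].
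$$

By hypothesis, this cubic in $w$ has coefficients $O(\epsilon)$. By (A.6), so does its second term. Reading off the coefficients of the first term shows that each of

$$
h_1Q_1[\mathbf d,\mathbf d],\quad 2h_1Q_1[\mathbf d,\mathbf e]+h_2Q_2[\mathbf d,\mathbf d],\quad h_1Q_1[\mathbf e,\mathbf e]+2h_2Q_2[\mathbf d,\mathbf e],\quad h_2Q_2[\mathbf e,\mathbf e]
$$

is $O(\epsilon)$.

Put $T_1=|h_1|Q_1[\mathbf e,\mathbf e]$ and $T_2=|h_2|Q_2[\mathbf d,\mathbf d]$. The Cauchy–Schwarz inequality for $Q_1$ and $Q_2$ gives

$$
T_2\le C\epsilon+C\sqrt{\epsilon T_1},\qquad T_1\le C\epsilon+C\sqrt{\epsilon T_2}.
$$

Hence $\max(T_1,T_2)\le C\epsilon$. Since $\mathbf d_k=\mathbf e-h_2\mathbf v_k/2$,

$$
|h_1|Q_1[\mathbf d_k,\mathbf d_k]\le2T_1+C|h_1|h_2^2\le C\epsilon .
$$

Proposition 1 gives $Q_1[\mathbf d_k,\mathbf d_k]\ge c(\delta_{kj}^2+\rho_{jk}^2\xi_k^2)$. Together with (A.6), this proves the lemma. ∎

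### A.3. Proof of Theorem 1

Consider the sample means of $R_jR_k(X_j-\mu_j)^u(X_k-\mu_k)^v$, for $u+v\le3$ and all $j,k$, including $j=k$. There are $O(p^2)$ of them. Apply (F2) with $x$ a large multiple of $L$, and use $n\ge CL^2$. With probability at least $1-e^{-L}$, all these means are within $C\epsilon$ of their expectations. We work on this event, noting that $\epsilon$ is below a small constant.

Under (C1), $P(R_j=R_k=1)\ge c$, so all sample cumulants in (2.3) and (2.4) have error $O(\epsilon)$. The derivatives $\Phi'$ and $\partial\Phi_2/\partial\rho$ are normal densities, which are bounded below on the ranges in (C1). Hence $\hat a_j$ and $\hat\rho_{jk}$ also have error $O(\epsilon)$. Since $K_1,K_2\ge c$ and $|\delta_{jk}|\le\sqrt B$, the functions $\hat\delta_{jk}(\cdot)$ and $\hat\Psi_{jk}$ have error $O(\epsilon)$, uniformly on bounded sets. Also, $|\tilde\xi_j-\xi_j|\le C\epsilon^{1/3}$.

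For $j\in\mathcal M$, put

$$
w_{jk}=|\delta_{kj}|+|\rho_{jk}\xi_k|,\qquad w_j=|\xi_j|+\max_{k\ne j}w_{jk}+\epsilon^{1/3}.
$$

Then $w_j\ge\tau+\epsilon^{1/3}$. Step 2 of the procedure estimates each $w_{jk}$ within $C\epsilon^{1/3}$. The chosen partner $k$ therefore satisfies

$$
w_j\le C(|\xi_j|+w_{jk}+\epsilon^{1/3}).
$$

The function $\Psi_{jk}$ is Lipschitz and vanishes at $(\xi_j,\xi_k)$, and the grid has mesh at most $\epsilon$. So $\Psi_{jk}\le C\epsilon$ at the minimizer found in Step 3. By Lemma 1, the error $h_j=\hat\xi_j-\xi_j$ satisfies

$$
|h_j|\le C\epsilon/w_j^2 .
$$

Since $w_j^3\ge\epsilon$, it follows that

$$
|h_j|\le Cr_*,\qquad |h_j|w_j\le Cr,\qquad h_j^2\le C\epsilon/w_j\le Cr. \tag{A.7}
$$

For $j\notin\mathcal M$, we have $h_j=0$. Moreover, $\epsilon\le Cr$ and $r\le Cr_*$, because $\tau\le\sqrt B$.

By (2.3) and (2.5), the errors of $\hat\mu_j$ and $\hat\delta_{jk}$ are $O(\epsilon+|h_j|)=O(r_*)$. The error of $\hat\Sigma_{jj}$ is $O(\epsilon+|h_j\xi_j|+h_j^2)=O(r)$. For any pair $j\ne k$,

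$$
\hat\Sigma_{jk}-\Sigma_{jk}=-h_jK''[\mathbf v_j,\mathbf d_k]-h_kK''[\mathbf d_j,\mathbf v_k]-h_jh_kK''[\mathbf v_j,\mathbf v_k]+O(\epsilon).
$$

Proposition 1 gives $|K''[\mathbf v_j,\mathbf d_k]|\le Cw_j$ for $j\in\mathcal M$, and the same holds with $j$ and $k$ exchanged. By (A.7), the right side is $O(r)$. ∎

### A.4. Proof of Theorem 2

Theorem 1 gives $|\hat\tau-\tau|\le C\epsilon^{1/3}$. So $\hat\tau+\epsilon^{1/3}$ and $\tau+\epsilon^{1/3}$ agree up to constant factors. For $A\ge A_0$, it follows that

$$
\max_{j,k}|\hat\Sigma_{jk}-\Sigma_{jk}|\le\lambda\le Cr .
$$

The pair $(\beta,\|\beta\|_1)$ is then feasible in (2.7), so $\|\hat\beta\|_1\le\hat\nu\le\|\beta\|_1$. With $\Delta=\hat\beta-\beta$,

$$
\|\Sigma_x\Delta\|_\infty\le\|\hat\Sigma_x\hat\beta-\hat\gamma\|_\infty+\lambda\|\hat\beta\|_1+\lambda\le2\lambda(1+\hat\nu).
$$

By (C2), $\|\Delta\|_\infty\le2B\lambda(1+\hat\nu)$, which is the threshold defining $\hat{\mathcal S}$. This proves the first bound in (i), together with (ii) and (iii).

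The inequality $\|\hat\beta\|_1\le\|\beta\|_1$ implies $\|\Delta\|_1\le2\sqrt s\|\Delta\|_2$. By (C2), the eigenvalues of $\Sigma_x$ are at least $1/B$. Hence

$$
\|\Delta\|_2^2\le B\|\Delta\|_1\|\Sigma_x\Delta\|_\infty\le4B\sqrt s\,\lambda(1+\hat\nu)\|\Delta\|_2 ,
$$

which gives the second bound in (i). ∎

### A.5. Proof of Theorem 3

Use the models (4.1) with $t=\max(2\tau_0,\epsilon^{1/3})$ and $\theta=c_0\epsilon/t^2$, where $c_0\le1/2$ is a small constant. Then $\theta\le c_0t$. The covariance $g=|H''(a)|\theta t$ satisfies $cr_0\le g\le\min(r_0,1)$.

*Membership in the class.* Suppose $|\mathcal S|g\le1$. Here $U_j=(ty+e_j)/(1+t^2)^{1/2}$, so $\rho_{jk}\le1/2$ and $\tau\ge t/\sqrt2\ge\tau_0$. Given $y$, the covariates are independent. Those in $\mathcal S$ have slope $g$ on $y$ and conditional variance $\sigma_1^2=\sigma^2+\theta^2\in[1,2]$. The Sherman–Morrison formula gives

$$
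\beta_j=\frac{g\,1(j\in\mathcal S)}{\sigma_1^2+|\mathcal S|g^2},
$$

and it bounds the $\ell_1$ norm of each row of $\Sigma_x^{-1}$ by $1+|\mathcal S|g^2\le2$. Thus $g/3\le\beta_j\le g$ on $\mathcal S$, and $\Sigma_{jj}\le3$. Hence $P_{\mathcal S}\in\mathcal P(\tau_0,|\mathcal S|)$. The model $P_\emptyset$ is MAR.

*Divergence for one covariate.* The law of $(y,R)$ does not depend on $\mathcal S$, and the pairs $(R_j,R_jX_j)$ are independent given $y$. Condition on $y$ and $R_j=1$.

If $j\notin\mathcal S$, then $X_j$ has the law of $\theta Z_0+\sigma N$, with $Z_0\sim N(0,V)$. If $j\in\mathcal S$, it has the law of $\theta Z+\sigma N$. Here $Z=e-H'(a)-H''(a)ty$, and $e$ is standard normal conditioned to exceed $-a-ty$. Let $\chi^2(y)$ be the divergence of the second law from the first.

By (F1) and Taylor's theorem, the conditional moments satisfy

$$
\begin{aligned}
|EZ|&=|H'(a+ty)-H'(a)-H''(a)ty|\le Ct^2(1+|y|)^C,\\
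|EZ^2-V|&=|H''(a+ty)-H''(a)+(EZ)^2|\le Ct(1+|y|)^C .
\end{aligned}
$$

Also, $|e|$ is stochastically smaller than $|a+ty|+|N|$. So the average over $y$ of $(EZ^m-EZ_0^m)^2$ is at most $C^mm!$ for every $m$. Apply (F3) with $\theta/\sigma$ in place of $\theta$. For small $c_0$,

$$
E\chi^2(y)\le C(\theta^2t^4+\theta^4t^2+\theta^6)\le Cc_0^2\epsilon^2\le\frac{\log p}{12n}. \tag{A.8}
$$

*Part* (a). Take $P_0=P_\emptyset$ and $P_j=P_{\{j\}}$. Let $\Lambda_j=dP_j/dP_0$ for one observed record. Conditional independence given $y$ shows that $E_0\Lambda_j\Lambda_k=1$ for $j\ne k$. By (A.8), $E_0\Lambda_j^2\le1+\log p/(12n)$. Hence

$$
\chi^2\Big(\frac1p\sum_{j=1}^pP_j^{\otimes n}\,\Big\|\,P_0^{\otimes n}\Big)\le\frac{p^{1/12}-1}{p}\le p^{-1/2}.
$$

The total variation distance is therefore at most $p^{-1/4}/2$, which proves (a).

*Part* (b). Form $s$ disjoint blocks of $N_0=\lfloor p/s\rfloor$ covariates. Let $\mathcal S$ contain one uniformly chosen index from each block, independently across blocks. Then $|\mathcal S|g\le sr_0\le1$.

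Fix a block, with chosen index $J$, and condition on the other indices. Comparing $P_{\mathcal S}$ with $P_{\mathcal S\setminus\{J\}}$ and using (A.8), we see that the mutual information between $J$ and the data is at most $(\log p)/12$. We have $N_0\ge16$ and $\log N_0\ge(\log p)/3$. By Fano's inequality, every estimate of $J$ is wrong with probability at least $1/2$.

Estimate each index by the position of the largest coordinate of $\tilde\beta$ in its block. The number of errors is at most $s$ and has mean at least $s/2$. It is therefore at least $s/4$ with probability at least $1/3$. Each error contributes at least $(g/3)^2/2$ to $\|\tilde\beta-\beta\|_2^2$, which proves (b). ∎

### A.6. Proof of Theorem 4

(a) For $j\notin\mathcal M$, the proof of Theorem 1 uses only (2.1), (C1) and $\xi_j=0$. It thus applies with $X_0\equiv0$ and $R_0=y$. The entries of $\hat\Sigma_x$ and $\hat\gamma$ then have error $O(r_*)$. The proof of Theorem 2 applies with $r_*$ in place of $r$.

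(b) Use (4.2) with $\theta=c_0n^{-1/6}$. We have $\operatorname{Cov}(Z,U_1)=1$, $\operatorname{Cov}(Z,U_0)=1/3$ and $\operatorname{Var}Z=28/27$. So (C1) and (C2) hold, and the two values of $\beta_1$ have opposite signs and absolute value at least $\theta/7$.

At zero thresholds and correlation $1/2$, we have $\Phi_2=1/3$ and $K_1=K_2=3\phi(0)/2$, while $H'(0)=2\phi(0)$. By (2.3), $Z$ has mean zero given $R_1=1$, and also given $R_1=y=1$. It therefore has mean zero given $R_1=1$, $y=0$.

In each of these two response groups, $Z$ and $-Z$ thus share their first two moments. Each group has probability at least $1/6$, so the squared conditional $m$th moments of $Z$ are at most $C^mm!$. The law of $(y,R_1)$ is the same under both signs. By (F3), the $\chi^2$ divergence for one record is at most $C\theta^6$.

For small $c_0$, the divergence for $n$ records is at most $\exp(Cn\theta^6)-1\le1$. The total variation distance is then at most $1/2$, so the two error probabilities sum to at least $1/2$. ∎
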